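\documentclass[a4paper,10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\A}{\mathcal A}
\newcommand{\one}{\mathbf 1}
\newcommand{\Leb}{\operatorname{Leb}}

\title{Singular recursive utility in a complete market:\\ duality with ordered American options}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study optimal consumption and investment in a complete market for the singular recursive utility of Dahl and {\O}ksendal. The driver $g(t,y)\ge0$ may be random, but does not depend on cumulative consumption. The problem is not concave in general. We show that its Legendre transform is the value of a continuum of American options which must be exercised in a prescribed order. For drivers decreasing in $y$, under integrability and semicontinuity conditions, the two values agree and both are attained. Under a further smoothness condition, one formula gives all maximizers of the Lagrangian, and these cover every wealth level below satiation if a lottery is available at time zero. On a finite horizon, with a Brownian motion, a concave terminal payoff and suitable bounds and right continuity, the value formula holds without monotonicity. We obtain explicit solutions for a class of HARA drivers in non-Markovian markets, and for stationary drivers and small wealth in a class of L\'evy markets.
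\end{abstract}

\section{Introduction}

Let $\xi_t$ be the amount consumed up to time $t$. Hindy, Huang and Kreps (1992) argued that consumption at nearby dates should be close substitutes, which leads one to allow singular $\xi$. Duffie and Epstein (1992) let the value of present consumption depend on the utility $Y$ of future consumption. Dahl and {\O}ksendal (2017) joined these ideas in the singular backward stochastic differential equation (BSDE)
\begin{equation}\label{bsde}
Y_t=E\Big[\int_t^T g(s,Y_s)\,d\xi_s\Big|\F_t\Big].
\end{equation}
They derived maximum principles for consumption from a given cash flow, and arrived at a forward-backward Skorohod problem. Their sufficient condition requires a concave Hamiltonian and a continuous control.

How does such an agent consume when she can invest in a financial market? The obstacle is that the product $g(t,Y)\,d\xi$ destroys concavity. A solution of the Skorohod problem need not be optimal, even for a smooth decreasing driver (Example~\ref{ex:foc}).

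We answer the question for a complete market with state price density $\psi$. Put
\[
I(t,l)=\sup\{y>0:\ l\,g(t,y)\ge\psi_t\},\qquad\sup\emptyset=0,
\]
and regard $I(\cdot,l)$ as the payoff of an American option with label $l$. With $U$ denoting initial utility, our main result is
\begin{equation}\label{main}
\sup_\xi\Big\{\lambda U-E\int_{[0,T]}\psi_t\,d\xi_t\Big\}=\sup_{(\tau_l)}\int_0^\lambda E[I(\tau_l,l)]\,dl .
\end{equation}
Here the $\tau_l$ are stopping times which decrease in $l$. Unlike in convex duality, both sides are maximization problems. The right side contains no backward equation, and its options interact only through the order of exercise.

We prove \eqref{main}, with both suprema attained, when $g$ decreases in $y$ and the options satisfy the usual hypotheses of optimal stopping (Theorem~\ref{thm:dual}). If $g$ also satisfies a smoothness condition, we find all maximizers on the left (Theorem~\ref{thm:formula}). Given an initial lottery, they solve the budget problem for every wealth below satiation (Theorem~\ref{thm:wealth}). On a finite horizon, with a Brownian motion and the regularity conditions of Theorem~\ref{thm:general}, the identity \eqref{main} needs no monotonicity before the terminal date. No Markov property is used. We do not treat incomplete markets, or drivers which depend on $\xi$ as Dahl and {\O}ksendal allow.

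The closest earlier results rely on concavity. For stochastic differential utility, see Schroder and Skiadas (1999) and Matoussi and Xing (2018). For Hindy--Huang--Kreps utility, see Hindy and Huang (1993), Bank and Riedel (2001) and Bank and Kauppila (2017). Li and Riedel (2024) treat a different recursive utility with local substitution, whose aggregator is strictly concave. Becherer and Sun (2025) study well-posedness of BSDEs with discontinuous integrators. Nonconcave utility of terminal wealth is treated by Reichlin (2013). We know of no earlier form of \eqref{main}.

Several tools are borrowed. Continuation utility is used as a control in contract theory, as in Sannikov (2008). A monotone dual control appears, for a different reason, in He and Pag\`es (1993). Monotone controls are linked to stopping times in Karatzas and Shreve (1984), and De Angelis et al.\ (2015) show that the usual link can fail without convexity. Our lattice arguments are in the spirit of Topkis (1978).

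Section~\ref{sec:form} states the problem and Section~\ref{sec:dual} introduces its dual. Sections~\ref{sec:max}--\ref{sec:formula} treat decreasing drivers, and Section~\ref{sec:general} general ones. Section~\ref{sec:app} contains explicit solutions and two counterexamples.

\section{Problem formulation}\label{sec:form}

Fix $T\in(0,\infty]$ and a filtered probability space satisfying the usual conditions, with $\F_\infty=\bigvee_t\F_t$ if $T=\infty$. Stopping times take values in $[0,T]$. We assume that the filtration is quasi-left-continuous, so that $M_{\sigma_n}\to M_\sigma$ a.s.\ whenever $M$ is a uniformly integrable martingale and $\sigma_n\uparrow\sigma$ are stopping times. This holds for a Brownian--Poisson filtration, also after an independent random variable is added to $\F_0$. The words increasing and decreasing are meant in the weak sense. For the general theory of processes we refer to Dellacherie and Meyer (1982).

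The market is described by an adapted c\`adl\`ag process $\psi$ with $\psi>0$ and $\psi_->0$. Completeness means that $\xi$ can be financed from wealth $w$ exactly when $E\int_{[0,T]}\psi\,d\xi\le w$.

The driver $g(t,y)\in[0,\infty)$ is optional for each $y>0$ and continuous in $y\in(0,\infty)$. The price of a unit of utility is
\[
\kappa(t,y)=\psi_t/g(t,y)\in(0,\infty],\qquad\text{so that}\qquad I(t,l)=\sup\{y>0:\kappa(t,y)\le l\}.
\]
If $T=\infty$ we put $g(\infty,\cdot)=0$ and $\kappa(\infty,\cdot)=\infty$. Throughout, we assume for every $\omega$:
\begin{itemize}
\item[(A0)] If $t_n\downarrow t$ and $y_n\to y>0$, then $\liminf_n\kappa(t_n,y_n)\ge\kappa(t,y)$.
\end{itemize}

We parametrize the solutions of \eqref{bsde} by the accumulated utility $A=\int g\,d\xi$.

\begin{definition}
A \emph{plan} is an adapted, c\`adl\`ag, increasing process $A$ with $A_{0-}=0$ and $E[A_T]<\infty$. The set of plans is $\A$. Put
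\[
M_t=E[A_T|\F_t],\quad Y=M-A,\quad\sigma_a=\inf\{t:A_t\ge a\}\wedge T,\quad\eta_a=M_{\sigma_a}-a,
\]
and $\kappa_a=\kappa(\sigma_a,\eta_a)$. The \emph{consumption}, \emph{utility} and \emph{cost} of $A$ are
\begin{equation}\label{def}
\xi_t=\int_0^{A_t}\frac{da}{g(\sigma_a,\eta_a)},\qquad U(A)=E[A_T],\qquad C(A)=E\int_0^{A_T}\kappa_a\,da .
\end{equation}
\end{definition}

We call the points $a\in(0,A_T)$ \emph{units}. Unit $a$ is received at time $\sigma_a$ and has price $\kappa_a$. The utility then remaining is $\eta_a\in[Y_{\sigma_a},Y_{\sigma_a}+\Delta A_{\sigma_a}]$. On the event $\{a\le A_T\}\in\F_{\sigma_a}$ we have $\eta_a=E[(A_T-a)^+|\F_{\sigma_a}]$. Hence $\eta_a>0$ a.s.\ on $\{a<A_T\}$, and \eqref{def} makes sense. A change of variables gives $C(A)=E\int\psi\,d\xi$.

If $A$ is continuous and has finite cost, then $dA=g(t,Y)\,d\xi$, which is \eqref{bsde}. Conversely, every integrable solution of \eqref{bsde} with continuous $\xi$ has this form once consumption yielding no utility is discarded. At a jump, \eqref{def} says that
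\begin{equation}\label{jump}
\Delta\xi_t=\int_{Y_t}^{Y_t+\Delta A_t}\frac{dy}{g(t,y)} .
\end{equation}
This is the Marcus convention, in which a gulp is infinitely fast continuous consumption; compare Becherer and Sun (2025). The gulp at a finite $T$ represents the terminal payoff, which is concave if $g(T,\cdot)$ is decreasing.

\begin{lemma}
Suppose that $g$ is decreasing in $y$. Then two plans of finite cost with the same consumption coincide.
\end{lemma}

\begin{proof}
Call the plans $A,A'$. Fix $t<T$ and let $\sigma=\inf\{s\ge t:Y'_s\le Y_s\}$, which is at most $T$. On $(t,\sigma)$ we have $Y'>Y$, so $dA'\le dA$ by \eqref{def} and \eqref{jump}. Since $Y'_\sigma\le Y_\sigma$, \eqref{jump} also gives $Y'_\sigma+\Delta A'_\sigma\le Y_\sigma+\Delta A_\sigma$. On $\{Y'_t>Y_t\}$ it follows that
\[
Y'_t=E[Y'_\sigma+A'_\sigma-A'_t|\F_t]\le E[Y_\sigma+A_\sigma-A_t|\F_t]=Y_t .
\]
So this event is null. By symmetry $Y=Y'$, and then $dA=dA'$.
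\end{proof}

\begin{center}\textbf{PROBLEM}\end{center}
Given $w>0$, find
\begin{equation}\label{problem}
u(w)=\sup\{U(A):A\in\A,\ C(A)\le w\}
\end{equation}
and a plan which attains it.

\medskip
For $\lambda>0$, we call a plan \emph{$\lambda$-optimal} if it maximizes $\lambda U-C$. Such a plan solves \eqref{problem} for $w=C(A)$.

\section{The dual problem}\label{sec:dual}

A \emph{schedule} is a family of stopping times $\tau=(\tau_l)_{0<l\le\lambda}$ with $\tau_l\le\tau_k$ a.s.\ for $k\le l$. Replacing $\tau_l$ by $\inf\{\tau_q:q<l,\ q\text{ rational}\}$ changes it, up to null sets, for at most countably many $l$. We may therefore take every path $l\mapsto\tau_l$ to be decreasing and left continuous. Define
\[
R_\lambda(\tau)=\int_0^\lambda E[I(\tau_l,l)]\,dl,\qquad D(\lambda)=\sup_\tau R_\lambda(\tau),\qquad\Lambda_t=\Leb\{l\in(0,\lambda):\tau_l>t\}.
\]
Thus $\Lambda_t$ is the number of options still held after time $t$, and $\Lambda_{0-}=\lambda$.

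Every plan $A$ determines the schedule
\[
\tau^A_l=\inf\{t:\kappa(t,y)<l\text{ for some }y>0\text{ in }[Y_t,Y_t+\Delta A_t]\}\wedge T .
\]
These are stopping times by the d\'ebut theorem, since it suffices to test $y=Y_t+q\Delta A_t$ with $q$ rational. The family is already left continuous in $l$.

\begin{proposition}[Weak duality]\label{prop:weak}
For every plan $A$ and every $\lambda>0$,
\[
\lambda U(A)-C(A)\le R_\lambda(\tau^A)\le D(\lambda).
\]
\end{proposition}

\begin{proof}
Write $\tau=\tau^A$ and $b(l)=\Leb\{a\in(0,A_T):\kappa_a<l\}$. Then
\begin{equation}\label{layer}
\int_0^{A_T}(\lambda-\kappa_a)\,da\le\int_0^{A_T}(\lambda-\kappa_a)^+da=\int_0^\lambda b(l)\,dl .
\end{equation}

We first note that $Y_{\tau_l}\le I(\tau_l,l)$. This is clear if $Y_{\tau_l}=0$, which includes the case $\tau_l=T$, or if the infimum defining $\tau_l$ is attained. Otherwise there are $t_n\downarrow\tau_l$ and $y_n\to Y_{\tau_l}>0$ with $\kappa(t_n,y_n)<l$, and (A0) gives $\kappa(\tau_l,Y_{\tau_l})\le l$.

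No unit of price less than $l$ is received before $\tau_l$. Those received at $\tau_l$ satisfy $Y_{\tau_l}\le M_{\tau_l}-a\le I(\tau_l,l)$. Those received later satisfy $a>A_{\tau_l}$. Therefore
\begin{equation}\label{count}
b(l)\le I(\tau_l,l)-Y_{\tau_l}+A_T-A_{\tau_l}.
\end{equation}
The right side has conditional expectation $I(\tau_l,l)$ given $\F_{\tau_l}$. Insert this in \eqref{layer}.
\end{proof}

\section{Maximizing utility for a decreasing driver}\label{sec:max}

In this section and the next we assume the following.
\begin{itemize}
\item[(A1)] $g(t,y)$ is decreasing in $y$.
\item[(A2)] For each $l>0$, the process $I(\cdot,l)$ is of class (D).
\item[(A3)] For stopping times $\sigma_n\uparrow\sigma$ and $y>0$, $\liminf_n\kappa(\sigma_n,y)\ge\kappa(\sigma,y)$ a.s.
\end{itemize}
For $T<\infty$, (A3) holds if $g$ is continuous in $t$ and $\psi$ has no predictable jumps. By (A2), $D$ is finite.

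By (A1), for $y>0$ we have $y\le I(t,l)$ if and only if $\kappa(t,y)\le l$. Let stopping times $\sigma_n$ converge monotonically to $\sigma$, and let $l_n\to l\ge0$ be possibly random. Testing with rational $y$, we obtain from (A0) and (A3) that
\begin{equation}\label{usc}
\limsup_n I(\sigma_n,l_n)\le I(\sigma,l)\quad\text{a.s.},
\end{equation}
where $I(\cdot,0)=0$. For decreasing times this holds for every $\omega$.

\begin{theorem}[Duality and existence]\label{thm:dual}
Assume (A1)--(A3) and let $\lambda>0$. There exist an optimal schedule and a $\lambda$-optimal plan, and
\[
\max_{A\in\A}\{\lambda U(A)-C(A)\}=\max_\tau R_\lambda(\tau)=D(\lambda).
\]
If $A$ is $\lambda$-optimal, then $\tau^A$ is an optimal schedule.
\end{theorem}

\begin{proof}
We show that the payoffs collected by an optimal schedule form a supermartingale in the number of options exercised. Its compensator will be the required plan.

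\emph{Step 1: an optimal schedule.} The pointwise minimum and maximum of two schedules are schedules, and
\begin{equation}\label{modular}
R_\lambda(\tau\wedge\tau')+R_\lambda(\tau\vee\tau')=R_\lambda(\tau)+R_\lambda(\tau').
\end{equation}
Choose $\tau^n$ with $R_\lambda(\tau^n)\ge D(\lambda)-2^{-n}$. By \eqref{modular} and induction,
\[
R_\lambda(\tau^m\wedge\dots\wedge\tau^n)\ge D(\lambda)-2^{1-m}.
\]
By \eqref{usc}, (A2) and Fatou's lemma, $R_\lambda$ is upper semicontinuous along monotone sequences. Letting $n\to\infty$ and then $m\to\infty$ shows that $\liminf_n\tau^n$ is optimal.

\emph{Step 2: relabelling the options.} Let $\tau$ be any optimal schedule. Fix $m\in(0,\lambda]$, $B\in\F_{\tau_m}$ and a nonnegative $\varphi\in C_c^\infty(0,m)$. For small $|\varepsilon|$, the map $\chi(l)=l+\varepsilon\varphi(l)$ is an increasing bijection of $(0,\lambda]$ which preserves $(0,m)$. Let $\tau^\varepsilon_l=\tau_{\chi^{-1}(l)}$ on $B$ and $\tau^\varepsilon_l=\tau_l$ off $B$. This is a schedule, because for $l<m$ both times are at least $\tau_m$. Optimality and a change of variables give
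\begin{equation}\label{variation}
E\Big[\one_B\int_0^m\big\{I(\tau_l,l+\varepsilon\varphi(l))(1+\varepsilon\varphi'(l))-I(\tau_l,l)\big\}\,dl\Big]\le0 .
\end{equation}
Put $f_B(l)=E[\one_BI(\tau_l,l)]$. Since $I$ increases in $l$, taking $\varepsilon>0$ gives $\int f_B\varphi'\,dl\le0$. So $f_B$ agrees a.e.\ on $(0,m)$ with an increasing function.

\emph{Step 3: the supermartingale.} For $0\le s<\lambda$ put
\[
\rho_s=\tau_{\lambda-s},\qquad\iota_s=I(\rho_s,\lambda-s),
\]
and let $\rho_\lambda=T$ and $\G_s=\F_{\rho_s}$. This is a right continuous time change. Hence $(\G_s)$ satisfies the usual conditions. Moreover, for every $(\G_s)$-stopping time $S$, the time $\rho_S$ is an $(\F_t)$-stopping time and $\G_S\subset\F_{\rho_S}$.

Almost every $s$ is a Lebesgue point of the integrable map $s\mapsto\iota_s\in L^1(P)$. By Step 2, the restriction of $\iota$ to these points is a $(\G_s)$-supermartingale. Take a countable dense set $\mathcal Q$ of such points, and define
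\[
V_s=\lim_{\mathcal Q\ni r\downarrow s}\iota_r\quad(s<\lambda),\qquad V_\lambda=0 .
\]
Then $V$ is a nonnegative c\`adl\`ag supermartingale. By \eqref{usc}, $V_s\le\iota_s$ for all $s<\lambda$, so $V$ is of class (D). The monotone function $E[\iota_s]$ on the Lebesgue points has at most countably many jumps, so $V_s=\iota_s$ a.s.\ for a.e.\ $s$. By the Doob--Meyer theorem,
\[
V_s=E[\alpha_\lambda-\alpha_s|\G_s]
\]
for a unique integrable, increasing, $(\G_s)$-predictable process $\alpha$ with $\alpha_0=0$.

\emph{Step 4: the plan.} Define $A_t=\alpha_{\lambda-\Lambda_t}$. This process is increasing and c\`adl\`ag, and $A_T=\alpha_\lambda$. For $a>0$, the time
\[
s(a)=\inf\{s:\alpha_s\ge a\}\wedge\lambda
\]
is positive and predictable. Let $s_n<s(a)$ announce it. Then the stopping times $\rho_{s_n}$ increase to $\rho_{s(a)-}$, and
\[
\{A_t\ge a\}=\{\alpha_{s(a)}\ge a\}\cap\{\rho_{s(a)-}\le t\}.
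\]
The first event on the right belongs to $\G_{s(a)-}=\bigvee_n\G_{s_n}\subset\F_{\rho_{s(a)-}}$. Hence $A$ is adapted, so it is a plan, and $\sigma_a=\rho_{s(a)-}$ on $\{a\le A_T\}$.

We have $V_s=M_{\rho_s}-\alpha_s$ and $\alpha_{s_n}<a$. By quasi-left-continuity and \eqref{usc}, a.s.\ on $\{a\le A_T\}$,
\begin{equation}\label{level}
\eta_a\le\lim_nV_{s_n}\le\limsup_nI(\rho_{s_n},\lambda-s_n)\le I(\sigma_a,\lambda-s(a)).
\end{equation}
Thus $\kappa_a\le\lambda-s(a)$ for almost every unit, and
\[
\lambda U(A)-C(A)\ge E\int_0^{\alpha_\lambda}s(a)\,da=\int_0^\lambda E[\alpha_\lambda-\alpha_s]\,ds=\int_0^\lambda E[\iota_s]\,ds=D(\lambda).
\]
Proposition~\ref{prop:weak} now gives all the assertions. It also forces equality in the last display, so that
\begin{equation}\label{price}
\kappa_a=\lambda-s(a)\quad\text{for almost every unit, a.s.}
\end{equation}
\end{proof}

\section{A formula for the optimal plans}\label{sec:formula}

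We now add a smoothness condition.
\begin{itemize}
\item[(A4)] There is a constant $K$ such that, on $\{g>0\}$, $g$ is $C^1$ in $y$ and $g\le-K(1+y)g_y$.
\end{itemize}
Then $\kappa(t,\cdot)$ is strictly increasing where it is finite. At any stopping time, $I(t,\cdot)$ is continuous, and it is $C^1$ where it is positive. Its left derivative is
\[
j(t,l)=\one_{\{I(t,l)>0\}}\,\frac{g(t,I(t,l))}{l\,|g_y(t,I(t,l))|}\le\frac{K(1+I(t,l))}{l}.
\]

\begin{theorem}[All $\lambda$-optimal plans]\label{thm:formula}
Assume (A1)--(A4). The $\lambda$-optimal plans are exactly the processes $A_t=\int_{\Lambda_t}^\lambda j(\tau_l,l)\,dl$, where $\tau$ is an optimal schedule. The corresponding consumption is
\begin{equation}\label{formula}
\xi_t=\int_0^\lambda\frac{\one_{\{\tau_l\le t,\ I(\tau_l,l)>0\}}}{l\,|g_y(\tau_l,I(\tau_l,l))|}\,dl .
\end{equation}
Before $Y$ first reaches zero, the Skorohod conditions
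\begin{equation}\label{skorohod}
\Lambda_tg(t,Y_t)\le\psi_t,\qquad\{\Lambda_tg(t,Y_t)-\psi_t\}\,d\xi_t=0,\qquad d\Lambda^c_t=\Lambda_tg_y(t,Y_t)\,d\xi^c_t
\end{equation}
hold, where $c$ denotes the continuous part.
\end{theorem}

\begin{proof}
\emph{Step 1: the formula.} Let $\tau$ be optimal, and let $V,\alpha,A$ be as constructed in the proof of Theorem~\ref{thm:dual}. Write $j_l=j(\tau_l,l)$, and divide \eqref{variation} by $\varepsilon$. As $\varepsilon\downarrow0$, Fatou's lemma gives
\[
\int_0^m\big(E[\one_Bj_l]\varphi(l)+f_B(l)\varphi'(l)\big)\,dl\le0 .
\]
As $\varepsilon\uparrow0$, dominated convergence gives the opposite inequality. So $f_B'(l)=E[\one_Bj_l]$ in the sense of distributions. By \eqref{usc} and (A2), $f_B(l)\to0$ as $l\downarrow0$. Hence $f_B(l)=\int_0^lE[\one_Bj_k]\,dk$ whenever $l<m$ and $\lambda-l\in\mathcal Q$. Letting $l\uparrow m$, we get
\begin{equation}\label{euler}
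V_{\lambda-m}=E\Big[\int_0^mj_k\,dk\Big|\F_{\tau_m}\Big].
\end{equation}
For a.e.\ $m$, the left side equals $I(\tau_m,m)$ a.s. Uniqueness of the Doob--Meyer decomposition gives $\alpha_s=\int_{\lambda-s}^\lambda j_k\,dk$, which is the formula for $A$.

Substitute $a=\alpha_{\lambda-l}$ in \eqref{def}. For a.e.\ $l$ with $j_l>0$ we have $\sigma_a=\tau_l$, and $\kappa_a=l$ by \eqref{price}. Hence $\eta_a=I(\tau_l,l)$, and \eqref{formula} follows.

\emph{Step 2: the Skorohod conditions.} Let $\sigma$ be a stopping time, $B\in\F_\sigma$ and $\varepsilon>0$. Replace $\tau_l$ by $\sigma$ on the event
\[
B_l=B\cap\{\tau_l>\sigma\}\cap\{l>\Lambda_\sigma-\varepsilon\}\in\F_\sigma\cap\F_{\tau_l}.
\]
The result is a schedule. On $B_l$ we have $l\le\Lambda_\sigma$, and $Y_\sigma=E[\int_0^{\Lambda_\sigma}j_k\,dk|\F_\sigma]$. So optimality and \eqref{euler} give
\[
E\int_0^\lambda\one_{B_l}I(\sigma,l)\,dl\le E\int_0^\lambda\one_{B_l}I(\tau_l,l)\,dl\le E\int_0^\lambda\one_{B_l}Y_\sigma\,dl .
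\]
Divide by $\varepsilon$ and let $\varepsilon\downarrow0$. Since $B$ is arbitrary,
\begin{equation}\label{above}
I(\sigma,\Lambda_\sigma)\le Y_\sigma\quad\text{a.s.}
\end{equation}
By optional section this holds at all times simultaneously. This is the first condition in \eqref{skorohod}.

On the other hand, $Y_{\tau_l}\le V_{\lambda-l}\le I(\tau_l,l)$ for every $l$. Let $t$ be one of the times $\tau_l$. If $\Lambda$ does not jump at $t$, then $l=\Lambda_t$. If it does, let $l\downarrow\Lambda_t$ within the jump. In both cases, with \eqref{above}, we obtain $Y_t=I(t,\Lambda_t)$. These times carry $d\xi$ and $d\Lambda$. The second condition follows, and the third follows from \eqref{formula}.

\emph{Step 3: there are no other $\lambda$-optimal plans.} Let $A'$ be $\lambda$-optimal, and mark its associated quantities with a prime. Let $A$ be the plan built from the optimal schedule $\tau=\tau^{A'}$, and put $b(l)=\Leb\{a\in(0,A'_T):\kappa'_a<l\}$. We show that $A'=A$.

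For $A'$, equality holds a.s.\ in \eqref{layer}, and also in \eqref{count} for a.e.\ $l$. The first equality says that $\kappa'_a\le\lambda$ for almost every unit. The second says that almost every unit received after $\tau_l$ has price less than $l$. Together with \eqref{euler}, it also shows that, for a.e.\ $l$,
\begin{equation}\label{bpot}
A'_T-b(l)\ \text{ is $\F_{\tau_l}$-measurable},\qquad E[b(l)|\F_{\tau_l}]=V_{\lambda-l}.
\end{equation}
Use a countable dense set of such $l$. Almost surely, for all $t$ and up to null sets of units,
\begin{equation}\label{sandwich}
\{a:\kappa'_a<\Lambda_t\}\subset(A'_t,A'_T)\subset\{a:\kappa'_a\le\Lambda_t\}.
\end{equation}
For a stopping time $\sigma$, approximate $\Lambda_\sigma$ strictly from below by $\F_\sigma$-measurable variables with values in this countable set. Since $b$ is left continuous and $b(0)=0$, \eqref{euler} and \eqref{bpot} give $E[b(\Lambda_\sigma)|\F_\sigma]=Y_\sigma$.

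Fix $a$, let $\sigma=\sigma'_a$, and work on the $\F_\sigma$-event $\{a\le A'_T,\ \eta'_a>0,\ \kappa'_a<\infty\}$. We claim that almost every later unit has price strictly less than $\kappa'_a$. For units received at $\sigma$, this follows from strict monotonicity of $\kappa(\sigma,\cdot)$. For the others, note that $\kappa'_a\ge\Lambda_\sigma$ by the definition of $\tau^{A'}$. If $\kappa'_a>\Lambda_\sigma$, the claim follows from \eqref{sandwich}. If $\kappa'_a=\Lambda_\sigma$, then \eqref{above} gives
\[
E[A'_T-A'_\sigma|\F_\sigma]\le\eta'_a\le I(\sigma,\Lambda_\sigma)\le E[b(\Lambda_\sigma)|\F_\sigma].
\]
So the first inclusion in \eqref{sandwich} is an equality at $\sigma$, and the claim follows again.

By Fubini's theorem, a.s.\ no level set of $a\mapsto\kappa'_a$ has positive measure. Thus $b$ is continuous and $b(\lambda)=A'_T$. By \eqref{bpot}, the process $s\mapsto A'_T-b(\lambda-s)$ is continuous, increasing and $(\G_s)$-adapted, and its potential is $V$. It therefore equals $\alpha$. Finally \eqref{sandwich} gives $A'_t=A'_T-b(\Lambda_t)=A_t$.
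\end{proof}

\begin{remark}
The system \eqref{skorohod} is the complete market version of the reflection problem in Remark 5.2 of Dahl and {\O}ksendal (2017). Their forward adjoint process corresponds to the number $\Lambda_t$ of unexercised options.
\end{remark}

We return to the budget problem \eqref{problem}. To assume that $\F_0$ is atomless is to give the agent access to a lottery at time zero.

\begin{theorem}[Prescribed wealth]\label{thm:wealth}
Assume (A1)--(A4), and that either $\F_0$ is atomless or $D$ is differentiable. Then
\begin{equation}\label{value}
u(w)=\inf_{\lambda>0}\frac{w+D(\lambda)}{\lambda},\qquad w>0.
\end{equation}
If $u(w)<\sup u$, then for some $\lambda$ a consumption process of the form \eqref{formula} costs $w$ and attains $u(w)$.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:dual}, $D$ is convex, and the utility of a $\lambda$-optimal plan lies in the subdifferential $\partial D(\lambda)$. We claim that every point of $\partial D(\lambda)$ occurs in this way. This is immediate if $D$ is differentiable, so suppose that $\F_0$ is atomless.

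Let $\lambda_n\to\lambda$ strictly monotonically. Take optimal schedules $\tau^n$ for $\lambda_n$, extended by $\tau^n_l=0$ for $l>\lambda_n$. If $\tau$ and $\tau'$ are optimal for $\mu<\nu$ respectively, then
\[
R_\mu(\tau\wedge\tau')+R_\nu(\tau\vee\tau')=D(\mu)+D(\nu),
\]
so $\tau\wedge\tau'$ and $\tau\vee\tau'$ are optimal for $\mu$ and $\nu$. We may thus choose $\tau^n$ monotone in $n$, with limit $\tau$.

The functions $f_n(l)=E[I(\tau^n_l,l)]$ are uniformly bounded on $(0,\lambda)$, and $\int_0^\lambda f_n\to D(\lambda)$. By \eqref{usc}, $\limsup_nf_n\le f$, where $f(l)=E[I(\tau_l,l)]$. Hence $\tau$ is optimal and $f_n\to f$ in $L^1(0,\lambda)$. By \eqref{euler}, $f_n$ agrees a.e.\ on $(0,\lambda_n)$ with
\[
F_n(l)=\int_0^lE[j(\tau^n_k,k)]\,dk,
\]
and $f$ agrees a.e.\ with the analogous function $F$. These functions are uniformly Lipschitz for $l\ge\lambda/2$, so $F_n(\lambda_n)\to F(\lambda)$. But these numbers are the utilities of the associated plans, and $F_n(\lambda_n)\in\partial D(\lambda_n)$. So both endpoints of $\partial D(\lambda)$ are utilities of $\lambda$-optimal plans, say $A^-$ and $A^+$.

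For $B\in\F_0$, consider $\one_BA^++\one_{B^c}A^-$ and the plan with $B$ and $B^c$ interchanged. Their values of $\lambda U-C$ add up to $2D(\lambda)$, so both are $\lambda$-optimal. As $\F_0$ is atomless, varying $B$ gives every intermediate utility. This proves the claim.

The graph of $\partial D$ is connected. Hence the costs $\lambda y-D(\lambda)$, with $\lambda>0$ and $y\in\partial D(\lambda)$, fill an interval. Its lower end is $0$, as we see by letting $\lambda\downarrow0$. Call its upper end $\bar w$. For $0<w<\bar w$, a $\lambda$-optimal plan of cost $w$ exists, and both assertions follow from Proposition~\ref{prop:weak}.

For $w\ge\bar w$, all $\lambda$-optimal plans are affordable, so $u(w)\ge D(\lambda)/\lambda$ for every $\lambda$. Also $u(w')\le(w'+D(\lambda))/\lambda$ for every $w'$. Letting $\lambda\to\infty$ gives \eqref{value} and $u(w)=\sup u$.
\end{proof}

\section{Drivers which are not monotone}\label{sec:general}

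If $g(t,z)>g(t,y)$ for some $z>y$, the agent can gamble her continuation utility up to $z$ and consume only there. We show that this recovers the whole dual value. Let $\A_0$ be the set of bounded plans which are continuous on $[0,T)$ and vanish on $[0,\varepsilon]$ for some constant $\varepsilon>0$.

\begin{theorem}[The value for a general driver]\label{thm:general}
Let $T<\infty$. In place of (A1)--(A4), assume that:
\begin{itemize}
\item the filtration carries a Brownian motion, and $\psi^*=\sup_t\psi_t$ is square integrable;
\item $g(t_n,y_n)\to g(t,y)$ whenever $t_n\downarrow t$ and $y_n\to y>0$;
\item for each $n$ there is a constant $c_n>0$ with $g\ge c_n$ on $[0,T]\times(0,n]$;
\item $g(T,\cdot)$ is decreasing.
\end{itemize}
Then, with infinite values allowed,
\[
\sup_{A\in\A_0}\{\lambda U(A)-C(A)\}=\sup_{A\in\A}\{\lambda U(A)-C(A)\}=D(\lambda)
\]
for every $\lambda>0$, and \eqref{value} holds.
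\end{theorem}

\begin{proof}
By Proposition~\ref{prop:weak}, only lower bounds are needed.

\emph{Step 1: a monotone auxiliary problem.} For $t$ on the grid $\{kT2^{-n}:0\le k\le2^n\}$ put
\[
\kappa^n(t,y)=\min_{y\wedge n\le z\le n}\kappa(t,z)+\lambda(y-n+1)^+ ,
\]
and put $\kappa^n=\infty$ off the grid. This price satisfies (A0)--(A3), and its option payoffs satisfy $I^n(t,l)\le n$ for $l\le\lambda$. Let $D^n$ be its dual value.

Take a schedule $\tau$ and $\theta\in(0,1)$, and let $\tau^n_l$ be $\tau_{\theta l}$ rounded up to the grid. If $\kappa(\tau_{\theta l},y)\le\theta l$, then $\kappa^n(\tau^n_l,y)<l$ for large $n$. So $\liminf_nI^n(\tau^n_l,l)\ge I(\tau_{\theta l},\theta l)$. Applying Fatou's lemma and letting $\theta\uparrow1$, we get
\[
\liminf_nD^n(\lambda)\ge D(\lambda).
\]

Fix $n$, and let $A$ be the plan constructed for $\kappa^n$ in Theorem~\ref{thm:dual}. By \eqref{level}, $\eta_a\le n$ a.s.\ on $\{a\le A_T\}$. Since $V\le n$, the energy inequality gives $E[A_T^2]\le2n^2$. Put
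\[
\bar\kappa(t,y)=\min_{0\le x\le n}\kappa(t,y+x),\qquad\bar C=E\int_0^{A_T}\bar\kappa(\sigma_a,\eta_a)\,da .
\]
As $\bar\kappa\le\kappa^n$ for $y\le n$, we have $\lambda U(A)-\bar C\ge D^n(\lambda)$. It suffices to find plans in $\A_0$ with utility arbitrarily close to $U(A)$ and cost at most $\bar C$ plus an arbitrarily small error.

\emph{Step 2: finitely many blocks.} Let $h=2^{-k}$ and put
\[
\zeta^h=h\lfloor(A_T\wedge h^{-1})/h\rfloor,\qquad M^h_t=E[\zeta^h|\F_t].
\]
For $1\le i\le h^{-2}$, say that block $i$ is present on $B_i=\{A_T\ge ih\}\in\F_{\sigma_{ih}}$. On $B_i$ put $y_i=M^h_{\sigma_{ih}}-(i-1)h\in[h,n+h]$. Then, as $h\downarrow0$,
\begin{equation}\label{blocks}
E[\zeta^h]\to U(A),\qquad\bar C^h:=\sum_ih\,E[\one_{B_i}\bar\kappa(\sigma_{ih},y_i)]\to\bar C .
\end{equation}
Indeed, $M^h\uparrow M$ uniformly in $t$ a.s., by Doob's inequality, and $\sigma_{h\lceil a/h\rceil}\downarrow\sigma_a$ for a.e.\ $a$. The function $\bar\kappa$ inherits the right continuity of $\kappa$. Written as an integral in $a$, the sum has integrand at most $\psi^*\one_{\{a\le A_T\}}/c_{n+1}$, so dominated convergence applies.

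\emph{Step 3: gambling.} Fix $h$. On $B_i$, let $x_i\in[0,n]$ be the smallest minimizer in the definition of $\bar\kappa(\sigma_{ih},y_i)$, and let $z_i=h+x_i$. Assign to block $i$ the window $[\sigma_{ih}+i\varepsilon,\sigma_{ih}+(i+1)\varepsilon]$. These windows do not overlap. If the window does not end before $T$, deliver utility $h$ at time $T$.

Otherwise, let $e$ be the end of the window, and integrate $(e-t)^{-1/2}$ against the Brownian motion over the window. This gives a time-changed Brownian motion $W$, started at zero, whose clock tends to infinity at $e$. Put
\[
\Gamma_t=\Big(h+\sup_{s\le t}W_s-z_i\Big)^+,\qquad Q_t=h+W_t-\Gamma_t,
\]
both stopped when $Q$ reaches zero, and deliver utility $d\Gamma$. Thus $Q$ is reflected downwards at $z_i$, and $d\Gamma$ is carried by $\{Q=z_i\}$. Given the past at the start of the window, $P(\Gamma_e>x)=(h/z_i)\exp(-x/z_i)$. So $\Gamma_e$ has conditional mean $h$ and second moment $2hz_i$, and $Q_t=E[\Gamma_e-\Gamma_t|\F_t]$.

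Let $A^\varepsilon$ be the resulting plan. Each block present has conditional mean $h$, so $U(A^\varepsilon)=E[\zeta^h]$. For the same reason, the continuation utility during window $i$ is $Q_t+M^h_t-ih$. The cost incurred in that window is therefore
\[
\int\kappa(t,z_i+M^h_t-ih)\,d\Gamma_t .
\]
As $\varepsilon\downarrow0$, the integrand converges to $\bar\kappa(\sigma_{ih},y_i)$ uniformly over the window, on $\{\sigma_{ih}<T\}$. It is bounded by a constant times $\psi^*$, so the convergence also holds in $L^2$. The variables $\Gamma_e$ are bounded in $L^2$, so the Cauchy--Schwarz inequality controls the error.

On $\{\sigma_{ih}=T\}$, the block costs at most $h\kappa(T,y_i)=h\bar\kappa(T,y_i)$, because $g(T,\cdot)$ decreases. The remaining event $\{T-(i+1)\varepsilon\le\sigma_{ih}<T\}$ has vanishing probability and contributes nothing in the limit. Hence
\[
\limsup_{\varepsilon\downarrow0}C(A^\varepsilon)\le\bar C^h .
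\]

Finally, $A^\varepsilon\wedge N\in\A_0$. As $N\to\infty$, its levels $\eta_a$ increase to those of $A^\varepsilon$, which are bounded. Since $E[\psi^*A^\varepsilon_T]<\infty$, its utility and cost converge to those of $A^\varepsilon$. With \eqref{blocks} and Step 1, this proves the first assertion.

\emph{Step 4: the budget problem.} Two plans in $\A_0$ vanish on a common interval $[0,\varepsilon]$, so they can be pasted along any event of the atomless $\sigma$-field $\F_\varepsilon$. By Lyapunov's convexity theorem, the set $\{(C(A),U(A)):A\in\A_0\}$ is convex. The value $u_0$ of \eqref{problem} over $\A_0$ is thus concave, increasing and nonnegative. We have shown that $\sup_{w\ge0}\{\lambda u_0(w)-w\}=D(\lambda)$. Concave conjugacy and Proposition~\ref{prop:weak} now give, for $w>0$,
\[
u_0(w)=\inf_{\lambda>0}\frac{w+D(\lambda)}\lambda\ge u(w)\ge u_0(w).\qedhere
\]
\end{proof}

\begin{remark}
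Under these assumptions, plans in $\A_0$ have bounded consumption which is continuous before $T$. The value is therefore the same whether or not gulps before $T$ are allowed. It is finite if and only if $D(\lambda)<\infty$ for some $\lambda$. For instance, a linear driver $g(t,y)=c+c'y$ on $[0,T)$, with $c,c'>0$, gives $I(0,l)=\infty$, and hence infinite utility from any positive wealth.
\end{remark}

\section{Applications}\label{sec:app}

\begin{example}[HARA drivers in a non-Markovian market]
Let $T<\infty$, and suppose that $\psi$ has no predictable jumps. Let $\beta$ be a continuous, adapted, decreasing discount factor with values in $(0,1]$. For $\gamma\in\mathbb R$, take
\[
g(t,y)=\beta_t\big((1+\gamma y/\beta_t)^+\big)^{-1/\gamma},
\]
read as $\beta_te^{-y/\beta_t}$ if $\gamma=0$. By \eqref{jump}, a single gulp is then valued by a utility function with hyperbolic absolute risk aversion (HARA). We find
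\[
I(t,l)=l^\gamma\big(\Pi_t-k(l)\beta_t\big)^+,\qquad\Pi_t=\frac{\beta_t}\gamma\Big(\frac{\beta_t}{\psi_t}\Big)^\gamma,\qquad k(l)=\frac{l^{-\gamma}}\gamma .
\]
For $\gamma=0$, read $\Pi=\beta\log(\beta/\psi)$ and $k(l)=-\log l$. In all cases $k$ is decreasing. Assume $E[\sup_t\Pi_t^+]<\infty$. Then (A0)--(A4) hold, since $g/|g_y|=\beta+\gamma y$.

The options are American calls on one underlying, with different strikes. Let $S^k$ be the Snell envelope of $(\Pi-k\beta)^+$, and put
\[
\tau_l=\inf\{t:S^{k(l)}_t=\Pi_t-k(l)\beta_t\}\wedge T .
\]
\end{example}

\begin{theorem}
In this example, $D(\lambda)=\int_0^\lambda l^\gamma E[S_0^{k(l)}]\,dl$. If $w>0$ and $u(w)<\sup u$, there is a $\lambda$ with $w=\lambda D'(\lambda)-D(\lambda)$, and an optimal consumption process is
\[
\xi_t=\int_0^\lambda\one_{\{\tau_l\le t,\ l\beta_{\tau_l}>\psi_{\tau_l}\}}\ l^\gamma\Big(\frac{\beta_{\tau_l}}{\psi_{\tau_l}}\Big)^{1+\gamma}dl .
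\]
\end{theorem}

\begin{proof}
For a nonnegative c\`adl\`ag reward of class (D) without predictable jumps, the first time at which the Snell envelope equals the reward is optimal (El Karoui (1981)). That time differs from $\tau_l$ only when it collects zero. So $\tau_l$ is optimal for option $l$.

Since $\beta$ decreases, $\Pi\le S^k+k\beta\le S^{k'}+k'\beta$ for $k\le k'$. Hence $\tau_l$ decreases in $l$, and $\tau$ is an optimal schedule for every $\lambda$. The function $k\mapsto E[S^k_0]$ is Lipschitz, so $D$ is differentiable. Now apply Theorems~\ref{thm:formula} and~\ref{thm:wealth}.
\end{proof}

The nesting of exercise regions in the strike is classical. It underlies the universal exercise signal of Bank and F\"ollmer (2003).

\begin{example}[Stationary drivers in a L\'evy market]
Let $T=\infty$, $\delta>0$ and $g(t,y)=e^{-\delta t}g_0(e^{\delta t}y)$, where $g_0\ge0$ is continuous and need not be monotone. Let $\psi_t=e^{-\delta t-X_t}$, where $X$ is a L\'evy process with no positive jumps, non-monotone paths and $X_0=0$. Let $\Phi>0$ solve $E[e^{\Phi X_1}]=e^\delta$. Suppose that $y\,g_0(y)^\Phi$ attains a positive maximum $m$ at some $y^*>0$, and put
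\[
w^*=\frac{\Phi\,y^*}{(1+\Phi)\,g_0(y^*)} .
\]
\end{example}

\begin{theorem}
In this example, let $0<w\le w^*$ and $x=\log(w^*/w)/(1+\Phi)$. Then $u(w)=y^*(w/w^*)^{\Phi/(1+\Phi)}$, and an optimal consumption process is
\[
\xi_t=\frac{\Phi y^*}{g_0(y^*)}\,L_t,\qquad L_t=\Big(\sup_{s\le t}X_s-x\Big)^+ .
\]
\end{theorem}

\begin{proof}
The definition of $m$ gives $I(t,l)\le m\,l^\Phi e^{\Phi X_t-\delta t}$, and the right side is a positive martingale. Hence $D(\lambda)\le m\lambda^{1+\Phi}/(1+\Phi)$.

The first passage time $T_z$ of $X$ above $z\ge0$ has no overshoot, and $E[e^{-\delta T_z}]=e^{-\Phi z}$. For the plan $A_t=\Phi y^*\int_0^te^{-\delta s}dL_s$, this gives
\[
Y_t=y^*e^{-\delta t-\Phi(x+L_t-X_t)} .
\]
Thus $e^{\delta t}Y_t=y^*$ for $dL$-a.e.\ $t$, so $A$ has consumption $\xi$. Moreover $U(A)=y^*e^{-\Phi x}$ and $C(A)=w^*e^{-(1+\Phi)x}=w$. With $\lambda=e^{-x}/g_0(y^*)$ we get $\lambda U(A)-C(A)=m\lambda^{1+\Phi}/(1+\Phi)$. By Proposition~\ref{prop:weak}, $A$ is $\lambda$-optimal.
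\end{proof}

In the Black--Scholes market with a nonzero risk premium, $X$ is a Brownian motion with drift, and this $\xi$ is a multiple of a local time. This is the form of solution which Dahl and {\O}ksendal (2017) anticipated.

\begin{example}[The Skorohod conditions are not sufficient]\label{ex:foc}
Let $T=1$, $\psi=1$ and
\[
g(t,y)=y^{-1}\exp\big(\tfrac12\sin^2(t+\log y)\big).
\]
Then (A0)--(A4) hold. On $[0,1)$ take $Y_t=\Lambda_t=e^{-t}$ and $d\xi_t=e^{-2t}dt$, and deliver the remaining utility at time $1$. This plan satisfies \eqref{skorohod} with $\lambda=1$. It pays the price $y$ for the unit at level $y\in(e^{-1},1)$. If everything is consumed at time $1$ instead, that unit costs $y\exp(-\frac12\sin^2(1+\log y))<y$, and the other units cost the same as before. So the plan is not optimal.
\end{example}

\begin{example}[The order and the lottery both matter]
Let $T=1$ and $\psi=1$. Take $g(0,y)=y^{-1}$, $g(1,y)=y^{-1/2}$ and $g=0$ at all other times. Then (A0)--(A4) hold, with $I(0,l)=l$ and $I(1,l)=l^2$. Taken separately, the options $l<1$ would be exercised first, which the order forbids. Maximizing $(\lambda^2-v^2)/2+v^3/3$ over $v=\Lambda_0\in[0,\lambda]$ gives
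\[
D(\lambda)=\max\{\lambda^2/2,\ \lambda^3/3\}.
\]
Suppose that $\F_0$ is trivial. By Theorem~\ref{thm:formula}, there are exactly two $\lambda$-optimal plans at the kink $\lambda=3/2$. Their costs are $9/8$ and $9/4$. For $w$ strictly between these numbers, no plan attains the right side of \eqref{value}. So the alternative assumed in Theorem~\ref{thm:wealth} cannot be dropped.
\end{example}

\end{document}
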